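\documentclass[a4paper, oneside, reqno]{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[a4paper]{geometry}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\inner}[1]{\langle #1 \rangle}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Cost}{Cost}

\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{asm}{Assumption}
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\title[Complex spring coupling for invariant measures]{Complex spring coupling and subpolynomial computation of invariant measures in infinite dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
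\keywords{change of measure, invariant measure, stochastic Navier--Stokes equations, recombination, exact sampling}
\subjclass[2020]{60H15, 60H35, 65C30, 37M25}

\begin{document}

\begin{abstract}
A deterministic method is constructed for the invariant measures of stochastic partial differential equations whose drift is not contractive. For every $\delta>0$, it computes the stationary expectations of all bounded analytic payoffs to accuracy $\epsilon$ at cost $\cO(\epsilon^{-\delta})$, whereas Monte Carlo averaging costs order $\epsilon^{-2}$ even with exact samples. The result applies to the two-dimensional stochastic Navier--Stokes equations at any viscosity, for a class of nondegenerate Gevrey noises, and to cubic reaction--diffusion systems, for which finitely many forced modes suffice.

The proof takes the spring coupling of change-of-measure multilevel Monte Carlo and gives the two trajectories a complex separation. For the Navier--Stokes equations we also compute the stationary law of any fixed number of Fourier modes in total variation at cost $\cO(\epsilon^{-\delta})$, which covers discontinuous payoffs, and we sample exactly from this law at finite expected cost.
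\end{abstract}

\maketitle

\section{Introduction}
This paper studies the cost of computing the stationary statistics of equations
\begin{equation}\label{eq:sde}
\di X_t=a(X_t)\di t+\sum_{j\ge1}q_je_j\di W^j_t,\qquad X_0=0,
\end{equation}
in a real Hilbert space $H$ with orthonormal basis $(e_j)$. The $W^j$ are independent Wiener processes, $q_j\ge0$, and the drift $a$ is dissipative but need not be contractive or of gradient form. Given a payoff $\varPhi$, the quantity of interest is
\[
\pi(\varPhi)=\int_H\varPhi\di\pi=\lim_{t\to\infty}\E[\varPhi(X_t)],
\]
where $\pi$ is the invariant measure. Our leading example is the randomly forced Navier--Stokes system on the two-dimensional torus.

The main result is that $\pi(\varPhi)$ can be computed deterministically, to accuracy $\epsilon$, in $\cO(\epsilon^{-\delta})$ operations for every $\delta>0$. This holds for payoffs that are bounded and holomorphic on a strip around $H$. For the Navier--Stokes equations it holds at every viscosity, provided that the noise amplitude at wavenumber $\kappa$ is of order $\exp(-\kappa^\gamma)$ with $0<\gamma<1/10$. If instead the amplitude is of order $\kappa^{-s}$ with $s$ large, the cost exponent is $\cO(s^{-1/2})$ and does not depend on the viscosity. In both cases we also approximate the finite-dimensional marginals of $\pi$ in total variation, and sample them exactly at finite expected cost. To our knowledge, neither a classical algorithm with cost exponent below $2$ nor such an exact sampler was known for these equations.

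For contractive equations in $\bR^d$, the multilevel Monte Carlo (MLMC) method reaches root-mean-square error $\epsilon$ at cost $\cO(\epsilon^{-2})$ \cite{GMSVZ}. Without contractivity, trajectories driven by the same noise may separate. Fang and Giles \cite{FG} joined the fine and coarse trajectories by a spring and compensated for it with a Girsanov weight, obtaining the cost $\cO(\epsilon^{-2}|\log\epsilon|^2)$. Hoel and Ragunathan \cite{HR}, whose work is our starting point, combined the spring with a scheme of strong order $1.5$. They lowered the power of the logarithm to essentially $3/2$ for Lipschitz payoffs and $5/3$ for indicator functions. Couplings without weights are studied in \cite{MMS}, and a quantum version of the spring method in \cite{LL}. For stochastic PDE, the bias of discretized invariant measures is estimated in \cite{Br,GM}, among others. On a classical computer, all these approaches retain a sampling error that costs order $\epsilon^{-2}$ to control.

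The alternative to sampling is to solve the Fokker--Planck or Kolmogorov equation, which is usually set aside in high dimension. Numerical methods for such equations in Hilbert spaces are proposed in \cite{SS,DF}. Cubature on Wiener space \cite{LV} was extended to stochastic PDE on bounded time intervals in \cite{BT}, with a number of paths that is exponential in the number of steps. In finite dimension, Litterer and Lyons \cite{LiLy} prevent this growth by recombining particles locally. Some restriction on the payoff is to be expected in infinite dimension: for general Lipschitz functionals of Wiener measure, the Monte Carlo exponent cannot be improved \cite{CDMR}.

Generic exact simulation of multivariate diffusions at a fixed time was first achieved in \cite{BZ}, with infinite expected cost. Finite expected cost was obtained recently in \cite{BJL} for uniformly elliptic diffusions in finite dimension. For the Navier--Stokes equations, finite-dimensional projections are known to have densities \cite{MP,AKSS}. Our sampler needs a quantitative regularity bound for the stationary density, which we prove, and then follows the series method of \cite{De}.

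Our main idea is to use the spring in the analysis instead of the algorithm. With a real separation, a spring acting on the low modes is the asymptotic coupling of the ergodic theory of stochastic PDE \cite{EMS,Ha,BKS}. We let the separation be complex. The spring still contracts it, and the Girsanov weight is holomorphic in it. Hence, up to a negligible error, $x\mapsto\E_x[\varPhi(X_t)]$ is holomorphic on balls that do not shrink during the approach to equilibrium, however unstable the trajectories are. Complex contraction plays a similar role in Ruelle's theory of analytic expanding maps \cite{Ru}. Holomorphy lets us combine the recombination of \cite{LiLy} with sparse Taylor approximation in the manner of Cohen, DeVore and Schwab \cite{CDS}. We then have to show that, outside an event of probability $\epsilon$, only $o(|\log\epsilon|)$ modes are active. For the Navier--Stokes equations this follows from an $L^4$ vorticity bound and a two-scale variant of the Gevrey estimates of Foias and Temam \cite{FT}.

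Section~\ref{sec:method} gives the assumptions and the method, and Section~\ref{sec:results} states the general results. Section~\ref{sec:models} applies them to the two classes of equations. Section~\ref{sec:conclusion} discusses limitations and open questions. All proofs are collected in Section~\ref{sec:proofs}.

\section{Notation and the recombined particle method}\label{sec:method}

\subsection{Notation and assumptions}
Write $x_j=\inner{x,e_j}$. Let $H_d$ be the span of $e_1,\dots,e_d$, let $\Pi_d$ be the orthogonal projection onto it, and let $H_\infty=\bigcup_dH_d$. A superscript $\bC$ denotes complexification, with the Hermitian inner product. The drift $a\colon H_\infty\to H$ is a polynomial of degree at most three, and $a_d=\Pi_da$. The Galerkin approximation $X^d$ of \eqref{eq:sde} is the diffusion in $H_d$ with generator
\[
\cA_d=a_d\cdot\nabla+\tfrac12\sum_{j\le d}q_j^2\partial_j^2 .
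\]
Its semigroup is $P^d_t$. We write $\cH(r_0)$ for the class of holomorphic functions on $\{x+\im y:x,y\in H,\ \norm y<r_0\}$ that are bounded by $1$. By Cauchy's estimate, they are $1/r_0$-Lipschitz on $H$.

Cost is counted in the real-number model. An arithmetic operation, a comparison, an elementary function, a uniform random number, or access to one coefficient of the problem costs one unit. Accuracy is measured by an integer $L$, with $\epsilon=e^{-L}$. All statements are made for sufficiently large $L$. The constants $C,c>0$ and those implied by $\cO(\cdot)$ and $o(\cdot)$ may depend on the equation and on the orders $\sigma$ and $k$ introduced below. They never depend on $L$, $d$, the time, the state or the payoff.

\begin{asm}[Geometric ergodicity]\label{asm:erg}
The Galerkin equations have global solutions, and $X^d_T\to X_T$ in law as $d\to\infty$ for every $T$ when $X^d_0=0$. There are $\mu^\star,\lambda^\star>0$ such that, for all bounded Lipschitz $\varPhi$,
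\[
|\E[\varPhi(X_T)]-\pi(\varPhi)|\le\mu^\star e^{-\lambda^\star T}\big(\sup|\varPhi|+\operatorname{Lip}\varPhi\big).
\]
\end{asm}

The second assumption describes a region that the solution leaves only with exponentially small probability in $L$. Both assumptions are verified for the equations of Section~\ref{sec:models}.

\begin{asm}[Regular region of order $\sigma\ge3$]\label{asm:reg}
For each $L$ there are weights $w_j\ge1$, nonnegative polynomials $G_1,G_2,G_3$ on $H_\infty$ of degree at most four that vanish at $0$, a radius $0<r\le L^{-3}$, a spring constant $S>0$, and integers $1\le m,n\le L$ with the following properties. Set
\[
\norm x_*^2=\sum_jw_j^2x_j^2,\quad D_c=\Big\{\max_iG_i\le c\Big\},\quad V=\sum_{i=1}^3e^{LG_i},\quad b_j=\frac r{(j+1)^{\sigma}} .
\]
Then, for all $x,x'\in D_{10}$:
\begin{enumerate}
\item[(a)] \emph{Confinement.} If $x\in H_d$ and $d\ge e^{\sqrt L}$, then $\cA_dV(x)\le e^{2L}$.
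\item[(b)] \emph{Few active modes.} We have $\norm x\le L$ and $|x_j|\le b_j/2$ for $j>n$. Moreover, $n\log(1/r)=o(L)$.
\item[(c)] \emph{Spring inequality.} We have $Sr\le q_j$ for $j\le m$, and
\[
\Real\inner{a(x+z)-a(x),z}\le S\norm{\Pi_mz}^2-\norm z^2\qquad\text{for }z\in H_\infty^\bC,\ \norm z\le r .
\]
\item[(d)] \emph{Polynomial bounds.} We have $w_jq_j\le C$ and $\norm{a_d(x)-a_d(x')}\le d^2L^{C}\norm{x-x'}$. In the operator norms induced by $\norm\cdot_*$, all derivatives of the $G_i$ at $x$ are at most $L^C$. If $x\in H_d$, the value and all derivatives of $a_d|_{H_d}$ at $x$ are at most $d^2L^C$ in these norms.
\end{enumerate}
\end{asm}

Condition (b) implies $1/r=e^{o(L)}$, which we use repeatedly.

\subsection{The recombined particle method}
Fix an integer $k\ge100$ and let Assumption~\ref{asm:reg} hold with $\sigma=3k^2+3$. Put
\[
M=e^{L/k},\qquad N=\lfloor M^{1/k}\rfloor,\qquad \ell=M^{-4},\qquad h=1/\lceil M^{32}\rceil,\qquad T=L^2 .
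\]
The method evolves a finitely supported signed measure on $D_4\cap H_N$, with time step $h$, up to time $T$.

\medskip\noindent{\scshape Branching.}
For $x\in D_4\cap H_N$, start from the Euler rule
\[
Q^0g(x)=\frac1{2N}\sum_{j\le N}\sum_\pm g\big(x+ha_N(x)\pm\sqrt{hN}\,q_je_j\big).
\]
Its defect on a polynomial $p$, relative to the weak It\^o--Taylor expansion of order $k$, is
\[
\mathfrak d(p)=\sum_{i=0}^k\frac{h^i}{i!}\cA_N^ip(x)-Q^0p(x).
\]
We remove the defect by finite differences of width $\ell\gg\sqrt h$. Describe points $x'\in H_N$ by the local coordinates $y_j=w_j(x'_j-x_j)$, so that $|y|=\norm{x'-x}_*$. With multi-indices $\alpha,\beta\in\mathbb N_0^N$, define
\begin{equation}\label{eq:Q}
Qg(x)=Q^0g(x)+\sum_{|\alpha|\le k}\mathfrak d\bigg(\binom{y/\ell}{\alpha}\bigg)\sum_{\beta\le\alpha}(-1)^{|\alpha-\beta|}\binom\alpha\beta\,g\big|_{y=\ell\beta}.
\end{equation}
Newton's interpolation formula gives
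\begin{equation}\label{eq:exact}
Qp(x)=\sum_{i=0}^k\frac{h^i}{i!}\cA_N^ip(x)\qquad\text{if }\deg p\le k .
\end{equation}
We regard $Q$ as a signed kernel. The notation $|Q|$ or $|\mu|$ means that all weights are replaced by their absolute values.

\medskip\noindent{\scshape Recombination.}
Two points of $D_4\cap H_N$ lie in the same \emph{cell} if they have the same value of $\lfloor x_j/b_j\rfloor$ for each $j\le n$. By (b), their $j$-th coordinates then differ by at most $b_j$ for every $j$, and the number of cells is at most
\begin{equation}\label{eq:cells}
\big(4L(n+1)^\sigma/r\big)^n=e^{o(L)} .
\end{equation}
Let $[\alpha]=\prod_j(j+1)^{\alpha_j}$ and $\Lambda=\{\alpha:[\alpha]\le N\}$. Since
\begin{equation}\label{eq:sum}
\sum_\alpha[\alpha]^{-2}\le\prod_{j\ge2}(1-j^{-2})^{-1}=2,
\end{equation}
the set $\Lambda$ has at most $2N^2$ elements.

A finitely supported positive measure can be replaced by a positive measure on at most $|\Lambda|+1$ of its atoms, with the same integrals of $V$ and of all monomials $x^\alpha$, $\alpha\in\Lambda$. Indeed, on any $|\Lambda|+2$ atoms these linear constraints have a null vector, and the weights can be moved along it until one of them vanishes. Removing one atom in this way costs $\cO(N^6)$. This is Carath\'eodory's reduction, as used in \cite{LiLy}.

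\begin{alg}[Recombined particle method]\label{alg:main}
Let $\mu_0$ be the unit mass at $0$. For $t=0,h,\dots,T-h$, obtain $\mu_{t+h}$ as follows.
\begin{enumerate}
\item Form the measure $\mu_tQ$.
\item Delete its atoms outside $D_4$.
\item In each cell, reduce the positive atoms and the negative atoms separately.
\end{enumerate}
Return $\widehat\pi_L=\mu_T$.
\end{alg}

The algorithm uses neither the payoff nor the constants $\mu^\star,\lambda^\star$.

\section{Theoretical results}\label{sec:results}
Throughout this section, Assumptions~\ref{asm:erg} and \ref{asm:reg} hold with $\sigma=3k^2+3$ and $k\ge100$. We begin with the regularity produced by the complex spring.

\begin{thm}[Long-time holomorphy]\label{thm:holo}
Let $d\ge e^{\sqrt L}$, $x\in D_4\cap H_d$, $0\le t\le T$ and $\varPhi\in\cH(L^{-3})$. On the open ball in $H_d^\bC$ with centre $x$ and radius $r$, there is a holomorphic function $\widetilde g$ with $|\widetilde g|\le2$ such that
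\[
|P^d_t\varPhi-\widetilde g|\le4e^{-3L}
\]
at all real points of the ball.
\end{thm}

The radius in Theorem~\ref{thm:holo} depends on neither $t$ nor $d$. Without the spring, trajectories may separate exponentially, and the radius obtained at the mixing time could be a power of $\epsilon$. This would be too small for \eqref{eq:cells}. Next we control the negative weights and the deleted atoms.

\begin{thm}[Stability of the particle system]\label{thm:stab}
Every measure formed in Algorithm~\ref{alg:main} has total absolute weight at most $2$. The atoms deleted in one step have total absolute weight at most $3L^2e^{-2L}$.
\end{thm}

Theorem~\ref{thm:holo} yields the accuracy of branching and of recombination.

\begin{thm}[Local errors]\label{thm:local}
Let $d\ge N$, $0\le t\le T$, $\varPhi\in\cH(L^{-3})$ and $g=P^d_t\varPhi$.
\begin{enumerate}
\item[(i)] On $D_4\cap H_N$ we have $|Qg-P^d_hg|\le Ce^{-3L}$.
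\item[(ii)] On each cell, $g$ is within $8e^{-3L}$ of a linear combination of the $x^\alpha$, $\alpha\in\Lambda$.
\end{enumerate}
\end{thm}

Summing these errors over time gives the general complexity bound.

\begin{thm}[Computational complexity]\label{thm:cost}
Algorithm~\ref{alg:main} satisfies
\[
\sup_{\varPhi\in\cH(L^{-3})}|\widehat\pi_L(\varPhi)-\pi(\varPhi)|\le e^{-L},\qquad\Cost\le e^{40L/k}.
\]
In particular, suppose that Assumption~\ref{asm:reg} holds for every $\sigma$. Then for all $r_0,\delta>0$, a quadrature rule for $\pi$ with error at most $\epsilon$ on $\cH(r_0)$ can be computed at cost $\cO(\epsilon^{-\delta})$.
\end{thm}

\begin{rem}
Continuous polynomials $\varPhi$ on $H$, such as the energy, are covered as well. The function $\varPhi(z)\exp(-\epsilon\sum_jz_j^2)$ is bounded by $C\epsilon^{-\deg\varPhi/2}$ on the unit strip. Its mean differs from $\pi(\varPhi)$ by $\cO(\epsilon)$, because $\pi$ has all moments by \eqref{eq:tail} below. Here the constants depend on $\varPhi$. The cost exponent is thus multiplied by $1+\deg\varPhi/2$.
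\end{rem}

\section{Model problems}\label{sec:models}

\subsection{2D Navier--Stokes equations -- Analytic payoffs}
Let $H$ be the space of square-integrable, divergence-free, mean-zero vector fields on the standard torus $\mathbb T^2$, with normalized Lebesgue measure. Let $(e_j)$ be its real trigonometric basis, with $-\Delta e_j=\kappa_j^2e_j$ and $1=\kappa_1\le\kappa_2\le\cdots$. Then $\kappa_j^2\asymp j$, where $\asymp$ means that the ratio is bounded above and below by positive constants. The drift is
\[
a(u)=\nu\Delta u-\mathsf P(u\cdot\nabla u)+f,
\]
where $\mathsf P$ is the Leray projection. The viscosity $\nu>0$ and the force $f\in H_\infty$ are arbitrary. We take $q_j\asymp e^{-\phi(\kappa_j)}$, where either
\[
\text{(G)}\quad\phi(t)=t^\gamma,\ \ 0<\gamma<\tfrac1{10},\qquad\text{or}\qquad\text{(P)}\quad\phi(t)=s\log(1+t).
\]

\begin{thm}[Complexity for the Navier--Stokes equations]\label{thm:nse}
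Assumptions~\ref{asm:erg} and \ref{asm:reg} hold for every $\sigma\ge3$ in case \textup{(G)}, and whenever $s\ge30\sigma+400$ in case \textup{(P)}. Consequently, accuracy $\epsilon$ on $\cH(r_0)$ is reached deterministically at cost
\[
\cO(\epsilon^{-\delta})\ \text{ for every }\delta>0\text{ in case \textup{(G)}},\qquad
\cO(\epsilon^{-405/\sqrt s})\ \text{ in case \textup{(P)} with }s\ge10^6 .
\]
\end{thm}

\subsection{2D Navier--Stokes equations -- Discontinuous payoffs and exact sampling}
For payoffs that depend on finitely many modes, no regularity is needed.

\begin{thm}[Stationary marginals]\label{thm:marg}
Let $k\ge100$, and assume \textup{(G)}, or \textup{(P)} with $s\ge100k^2$. Fix $d_0\ge1$. Under $\pi$, the vector $(x_1,\dots,x_{d_0})$ has a density $\rho$ whose Fourier transform satisfies $|\widehat\rho(\zeta)|\le Ce^{-c\sqrt{|\zeta|}}$. Moreover:
\begin{enumerate}
\item[(i)] For every $\delta>40/k$, a function within $\epsilon$ of $\rho$ in both $L^1$ and $L^\infty$ can be computed deterministically at cost $\cO(\epsilon^{-\delta})$. It is the restriction to a cube of a trigonometric polynomial with $|\log\epsilon|^{\cO(1)}$ terms.
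\item[(ii)] There is a randomized algorithm whose output has exactly the density $\rho$, and whose cost has finite moments of all orders below $k/40$. In particular, the cost has finite mean and variance.
\end{enumerate}
\end{thm}

Part (i) approximates the stationary means of all bounded Borel functions of these modes at once. For the indicator of a box, the remaining integral is explicit. The sampler in (ii) takes as input three constants that depend on the equation and on $d_0$. We prove that they exist, but do not estimate them numerically.

\subsection{Reaction--diffusion systems -- Degenerate noise}
Let $H=L^2(\mathbb T;\bR^{n_0})$, with its real trigonometric basis ordered by wavenumber $\kappa_j\ge0$. Let $a(u)=\nu u''+F(u)$, where $\nu>0$ and $F$ is a polynomial vector field of degree at most three. We impose the one-sided Lipschitz and dissipativity conditions familiar from \cite{FG,HR}: for some $\lambda,c_1,c_2>0$,
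\[
z\cdot DF(v)z\le\lambda|z|^2,\qquad v\cdot F(v)\le c_1-c_2|v|^2\qquad(v,z\in\bR^{n_0}).
\]
Examples are the double-well drift $F(v)=v-v^3$ and, on $\bC=\bR^2$, the non-gradient drift $F(v)=v-(1+\im)|v|^2v$.

\begin{thm}[Complexity for reaction--diffusion systems]\label{thm:rd}
Suppose that $q_j$ decays faster than every power of $j$, and that $q_j>0$ whenever $\nu\kappa_j^2\le2\lambda+4$. Then Assumptions~\ref{asm:erg} and \ref{asm:reg} hold for every $\sigma\ge3$. Consequently, accuracy $\epsilon$ on $\cH(r_0)$ is reached at cost $\cO(\epsilon^{-\delta})$ for every $\delta>0$.
\end{thm}

\section{Conclusion and future scope}\label{sec:conclusion}
For the equations considered here, neither the infinite dimension nor the lack of contractivity forces the Monte Carlo cost $\epsilon^{-2}$. The spring that keeps MLMC trajectories together also gives the semigroup enough holomorphy for a deterministic method of subpolynomial cost.

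These are complexity results. The threshold on $L$ is very large and depends on the viscosity, the exponents have not been optimized, and rounding errors are not analysed. We do not claim that Algorithm~\ref{alg:main} is competitive at practical tolerances.

Two cases remain open. The first is the Navier--Stokes system with finitely many forced modes. Our spring acts on more and more modes as $L$ grows, because rare large excursions can destabilize modes that are usually stable. The second is rough noise, including space-time white noise, for which condition (b) fails at the orders $\sigma$ that we need.

\section{Theoretical proofs}\label{sec:proofs}

\subsubsection*{Proof of Theorem~\ref{thm:holo}}
Let $X=X^d$ start at $x$, and let $\tau$ be the first time at which $\max_iG_i(X)$ reaches $10$. Dynkin's formula and (a) give $e^{10L}\Prob(\tau\le T)\le3e^{4L}+Te^{2L}$, so that
\begin{equation}\label{eq:exit}
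\Prob(\tau\le T)\le4e^{-6L}.
\end{equation}
Taking $x=0$, letting $d\to\infty$, and applying (b) and Assumption~\ref{asm:erg} to a Lipschitz cutoff function, we obtain for later use
\begin{equation}\label{eq:tail}
\pi(\norm x>L+1)\le5e^{-6L}.
\end{equation}

For $z\in H_d^\bC$ with $\norm z<r$, define the complex separation $\xi$ by the random ordinary differential equation
\[
\dot\xi_t=a_d(X_t+\xi_t)-a_d(X_t)-S\Pi_m\xi_t,\qquad\xi_0=z .
\]
By (c), $\frac{\mathrm d}{\mathrm dt}\norm{\xi_t}^2\le-2\norm{\xi_t}^2$ as long as $t\le\tau$ and $\norm{\xi_t}\le r$. Hence $\xi$ exists up to time $\tau$ and satisfies $\norm{\xi_t}<re^{-t}$. It is holomorphic in $z$, since the right-hand side is a polynomial in $\xi$.

For $j\le m$, put $\theta^j_t=S\inner{\xi_t,e_j}/q_j$ before $\tau$ and $\theta^j_t=0$ afterwards. Then $|\theta_t|\le e^{-t}$ by (c). Define the complex weight
\begin{equation}\label{eq:weight}
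R_t=\exp\bigg(\sum_j\int_0^t\theta^j_s\di W^j_s-\frac12\sum_j\int_0^t(\theta^j_s)^2\di s\bigg).
\end{equation}
The quantity $|R_t|^2$ is the product of $\exp(\int_0^t|\theta_s|^2\di s)$ and the exponential martingale with integrand $2\Real\theta$. Therefore $\E|R_t|^2\le e^{1/2}$. Set
\[
\widetilde g(x+z)=\E\big[\varPhi(X_t+\xi_t)\,R_t\,\mathbf 1_{\tau>t}\big].
\]
Then $|\widetilde g|\le2$. On $\{\tau>t\}$ we have $\int_0^t\theta^j_s\di W^j_s=\theta^j_tW^j_t-\int_0^t\dot\theta^j_sW^j_s\di s$, so the integrand is holomorphic in $z$ path by path. Its $L^1(\Prob)$ norm is bounded uniformly in $z$. By the mean value inequality, its supremum over a compact subset of the ball is integrable. Thus $\widetilde g$ is holomorphic.

Now let $z$ be real. Put $Y=X+\xi$ until time $\tau$, and let $Y$ follow the Galerkin equation afterwards. Then $Y$ solves that equation from $x+z$, driven by $W-\int\theta\di t$. Girsanov's theorem gives $P^d_t\varPhi(x+z)=\E[\varPhi(Y_t)R_t]$. By the Cauchy--Schwarz inequality and \eqref{eq:exit},
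\[
|P^d_t\varPhi(x+z)-\widetilde g(x+z)|\le\E[R_t\mathbf 1_{\tau\le t}]\le4e^{-3L}. \qquad\qed
\]

\subsubsection*{Proof of Theorem~\ref{thm:stab}}
Fix $x\in D_4\cap H_N$ and use the local coordinates $y$. Write $|p|_1$ for the sum of the absolute values of the coefficients of a polynomial in $y$, and put $\eta=\sqrt h\,N^3$. Since $N\le M^{1/100}$, we have $\eta\le M^{-15}<\ell$ and $\eta^3\le hM^{-15.9}$.

In these coordinates the noise amplitudes are $w_jq_j\le C$. Each component of the drift has at most $(N+1)^3$ coefficients, and by (d) each coefficient is at most $N^2L^C$. So each component has $|\cdot|_1$-norm at most $N^6$. It follows that
\begin{equation}\label{eq:gen}
h^i|\cA_N^ip|_1\le C\eta^{2i}|p|_1\qquad\text{for }\deg p\le k,\ i\le k+1 .
\end{equation}
Also, $\cA_N^iy^\alpha$ vanishes at $y=0$ when $2i<|\alpha|$. The nodes of $Q^0$ satisfy $|y|\le\eta$. For $|\alpha|\le2$, the rule $Q^0$ reproduces the value of $y^\alpha+h\cA_Ny^\alpha$ at $y=0$ up to an error $h^2\norm{a_N(x)}_*^2\le\eta^4$. Together these facts give
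\[
|\mathfrak d(y^\alpha)|\le C\eta^{\max(3,|\alpha|)}\qquad(|\alpha|\le k).
\]
There are at most $(N+1)^k\le CM$ such multi-indices. The correction in \eqref{eq:Q} therefore has total absolute weight at most
\begin{equation}\label{eq:corr}
CM(\eta/\ell)^3\le hM^{-2}.
\end{equation}

All nodes of $Q$ lie in the ball $|y|\le k\ell$. By (d), each $G_i$ varies by $o(1/L)$ on this ball. Hence the ball is contained in $D_5$, we have $V\le2V(x)$ on it, and the derivatives of $V$ up to order three are bounded there by $L^CV(x)$. Taylor's formula gives
\[
Q^0V(x)\le V(x)+h\cA_NV(x)+L^C\eta^3V(x).
\]
With (a) and \eqref{eq:corr}, this yields
\[
|Q|1\le1+h/M,\qquad|Q|V\le(1+h/M)V+he^{2L}\qquad\text{on }D_4\cap H_N .
\]
Deletion and recombination increase neither $|\mu|(1)$ nor $|\mu|(V)$. Since $e^{T/M}\le2$, every measure $\mu$ in the algorithm satisfies $|\mu|(1)\le2$ and $|\mu|(V)\le2(3+Te^{2L})\le3L^2e^{2L}$. Finally, $V>e^{4L}$ at every deleted atom. \qed

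\subsubsection*{Proof of Theorem~\ref{thm:local}}
(i) Fix $x\in D_4\cap H_N$ and take $\widetilde g$ from Theorem~\ref{thm:holo}. Let $p$ be the Taylor polynomial of degree $k$ at $x$ of its restriction to $H_N$. Recall that $\norm{x'-x}\le|y|$, $\ell^k=e^{-4L}$ and $1/r=e^{o(L)}$. Cauchy's estimates give
\[
|p|_1\le CMr^{-k}\le M^2,\qquad|\widetilde g-p|\le4(k\ell/r)^{k+1}\le e^{-3L}\quad\text{for }|y|\le k\ell .
\]
Hence $|Qg(x)-Qp(x)|\le Ce^{-3L}$.

Start $X^N$ and $X^d$ at $x$ with the same Wiener processes. Let $\tau'$ be the first time at which $X^N$ reaches $|y|=\ell$. Up to time $h\wedge\tau'$, the drift moves $y$ by at most $hN^7\le\ell/2$. The Gaussian maximal inequality then gives
\[
\Prob(\tau'\le h)\le2N\exp\big(-c\ell^2/(Nh)\big)\le e^{-10L}.
\]
For a polynomial $v$ and $t'\le h$, Dynkin's formula consequently implies
\[
\Big|\E v(X^N_{t'\wedge\tau'})-v(x)-\int_0^{t'}\E\,\cA_Nv(X^N_{s\wedge\tau'})\di s\Big|\le he^{-10L}|\cA_Nv|_1 .
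\]
Apply this successively to $v=p,\cA_Np,\dots,\cA_N^kp$. By \eqref{eq:exact} and \eqref{eq:gen},
\[
|\E p(X^N_{h\wedge\tau'})-Qp(x)|\le C|p|_1(\eta^{2k+2}+e^{-10L})\le e^{-3L}.
\]

It remains to compare the two dimensions. Let $\tau$ be as in \eqref{eq:exit}. On the event $\{\tau\wedge\tau'>h\}$, both processes stay in $D_{10}$ during $[0,h]$. The noise cancels in $\Pi_NX^d-X^N$, so (b) and (d) give
\[
\sup_{[0,h]}\norm{X^d-X^N}\le\tfrac12\sum_{j>N}b_j+hN^2L^C\sup_{[0,h]}\norm{X^d-X^N}.
\]
Thus $\norm{X^d_h-X^N_h}\le r(N+1)^{1-\sigma}\le re^{-3L}$. Both points lie within $r/2$ of $x$, where $\widetilde g$ is $4/r$-Lipschitz. Hence $|g(X^d_h)-p(X^N_h)|\le Ce^{-3L}$ on this event. Its complement has probability at most $5e^{-6L}$, and we always have $|g|\le1$ and $|p(X^N_{h\wedge\tau'})|\le3$. Taking expectations proves (i).

(ii) Choose a point $x$ of the cell and take $\widetilde g$ centred at $x$. The closed polydisc in $H_N^\bC$ with centre $x$ and radii $r/(j+1)$ lies in the open ball of radius $r$. Any point $x'$ of the cell satisfies $|x'_j-x_j|\le b_j$. By Cauchy's estimates, the term of index $\alpha$ in the Taylor series of $\widetilde g(x')$ is at most $2[\alpha]^{1-\sigma}$. By \eqref{eq:sum}, the terms outside $\Lambda$ sum to at most $4(N+1)^{3-\sigma}\le4e^{-3L}$. Since $\Lambda$ is downward closed, the remaining terms form a linear combination of the monomials $(x')^\alpha$, $\alpha\in\Lambda$. Adding the error $4e^{-3L}$ from Theorem~\ref{thm:holo} proves (ii). \qed

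\subsubsection*{Proof of Theorem~\ref{thm:cost}}
Fix $d\ge N$ and put $g_t=P^d_{T-t}\varPhi$, so that $g_t=P_h^dg_{t+h}$ and $|g_t|\le1$. By Theorems~\ref{thm:stab} and \ref{thm:local}, branching, deletion and recombination contribute, in this order,
\[
|\mu_{t+h}(g_{t+h})-\mu_t(g_t)|\le Ce^{-3L}+3L^2e^{-2L}+32e^{-3L}.
\]
There are $T/h\le2L^2M^{32}\le e^{L/3}$ steps. Summing over them gives
\[
|\widehat\pi_L(\varPhi)-P^d_T\varPhi(0)|\le4L^2e^{-5L/3}.
\]
Let $d\to\infty$. Assumption~\ref{asm:erg} adds an error of at most $\mu^\star e^{-\lambda^\star L^2}(1+L^3)$, and the total is below $e^{-L}$.

By \eqref{eq:cells}, each $\mu_t$ has at most $2(2N^2+1)e^{o(L)}\le N^3$ atoms. At one atom, the weights in \eqref{eq:Q} require $k$ applications of $\cA_N$ to each of at most $CM$ polynomials. All degrees stay at most $3k$, so each polynomial has at most $CM^3$ coefficients, and one application costs $CM^3N^3$. Branching therefore costs $CM^4N^6$ per step and creates at most $CMN^3$ atoms. For each new atom, evaluating the $G_i$ and the monomials, locating its cell by bisection, and performing one reduction cost $\cO(N^6)$. A step thus costs at most $M^5$, and the whole algorithm costs at most $M^{40}$. For the last assertion, choose $k\ge\max(100,40/\delta)$ and $L=\lceil|\log\epsilon|\rceil$. \qed

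\subsubsection*{Proof of Theorem~\ref{thm:nse}}
Global well-posedness and the convergence of Galerkin approximations are classical. If all $q_j$ are nonzero and $\sum_j\kappa_j^2q_j^2<\infty$, then for every $\nu>0$ and $f$ the invariant measure is unique, and the law of the solution converges to it exponentially in the bounded-Lipschitz norm \cite[Section~3.5]{KS}. This is Assumption~\ref{asm:erg}.

To verify Assumption~\ref{asm:reg}, put
\[
K=L^{3/7},\qquad\psi(t)=\min\big(t/K,\ 0.99\,\phi(t)\big),\qquad\Psi(t)=t^{1.01}e^{\psi(t)},\qquad w_j=\kappa_j\Psi(\kappa_j).
\]
The function $\psi$ is increasing and concave with $\psi(0)=0$. It is therefore subadditive, and its slope is at most $1/K$. Our hypotheses give $\sum_jw_j^2q_j^2\le C$ and $\norm f_*\le C$. With $\omega=\curl u$, let $G_i=Y_i/B_i$, where
\[
Y_1=\norm\omega_{L^4}^4,\quad Y_2=\norm{\nabla\omega}^2,\quad Y_3=\norm u_*^2,\qquad B_1=K^{4.68},\quad B_2=K^{3.92},\quad B_3=K^{3.96}.
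\]
Let $m$ and $n$ count the indices with $\kappa_j\le K$ and $\kappa_j\le K^{1.1}$, respectively. Put $S=\nu K^2/2$ and $r=L^{-3}e^{-\phi(K)}$.

In Fourier variables, $Y_3=\sum_{\mathbf k}\Psi(|\mathbf k|)^2|\widehat\omega_{\mathbf k}|^2$, with $\mathbf k\in\mathbb Z^2\setminus\{0\}$. Since $\sum_{\mathbf k}|\mathbf k|^{-2.02}<\infty$, we have on $D_{10}$
\begin{equation}\label{eq:sizes}
\norm u\le\norm\omega\le\norm\omega_{L^4}\le CK^{1.17},\qquad
\norm{\nabla u}_{L^\infty}\le C\sum_{\mathbf k}e^{\psi(|\mathbf k|)}|\widehat\omega_{\mathbf k}|\le C\norm u_*\le CK^{1.98}.
\end{equation}

\smallskip\noindent\textbf{Condition (b).}
We have $\norm u\le L^{0.6}$ and $n\log(1/r)\le CK^{2.3}=o(L)$, because $L=K^{7/3}$. Let $t=\kappa_j>K^{1.1}$. Then $|u_j|\le CK^{1.98}/w_j\le e^{-\psi(t)}$. Since $L^3\le t^7$ and $2(j+1)^\sigma\le t^{2\sigma+1}$, it suffices to show that
\[
\psi(t)\ge\phi(K)+(2\sigma+8)\log t .
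\]
The first term in the minimum defining $\psi$ satisfies this bound, because $t/K\ge\max(K^{0.1},t^{1/11})$ and $\phi(K)=o(K^{0.1})$. For the second term, $\phi(K)\le0.92\,\phi(t)$ in both cases (G) and (P), and $0.07\,\phi(t)\ge(2\sigma+8)\log t$.

\smallskip\noindent\textbf{Condition (c).}
For complex $z$, the term $\int(u\cdot\nabla z)\cdot\bar z$ is purely imaginary. By Ladyzhenskaya's inequality, $|\int(z\cdot\nabla z)\cdot\bar z|\le C\norm z\norm{\nabla z}^2$. Hence there is $c_0>0$, independent of $L$, such that for $u\in D_{10}$ and $\norm z\le c_0$,
\begin{equation}\label{eq:nsespring}
\Real\inner{a(u+z)-a(u),z}\le-\frac\nu2\norm{\nabla z}^2+CK^{1.98}\norm z^2\le S\norm{\Pi_mz}^2-\norm z^2 .
\end{equation}
For $j\le m$ we also have $q_j\ge ce^{-\phi(K)}\ge Sr$.

\smallskip\noindent\textbf{Condition (d).}
The bounds on the $G_i$ follow from $\norm\omega_{L^4}+\norm{\nabla\omega}\le C\norm u_*$. Subadditivity of $\psi$ and Young's convolution inequality give $\norm{\mathsf P(u\cdot\nabla v)}_*\le C\kappa_d\norm u_*\norm v_*$ on $H_d$. This bounds $a_d$ and its derivatives. The Lipschitz bound follows from $\kappa_d^2\le Cd$ and from
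\begin{equation}\label{eq:lowmode}
|\inner{u\cdot\nabla v,e_j}|\le C\kappa_j\norm u\norm v,
\end{equation}
which is obtained by integrating by parts.

\smallskip\noindent\textbf{Condition (a).}
With $\Gamma(Y)=\sum_{j\le d}q_j^2(\partial_jY)^2$, we have
\[
\cA_de^{LY/B}=\frac LBe^{LY/B}\Big(\cA_dY+\frac L{2B}\Gamma(Y)\Big).
\]
It suffices to prove, on $D_{10}\cap H_d$ and for each $i$, that
\begin{equation}\label{eq:crit}
L\,\Gamma(Y_i)=o(B_i^2),\qquad\cA_dY_i\le L^C,\qquad\cA_dY_i\le-cB_i\ \text{ where }Y_i\ge B_i .
\end{equation}
Indeed, $\cA_de^{LG_i}$ is then nonpositive where $G_i\ge1$, and at most $L^Ce^L$ elsewhere. The first condition holds because $\Gamma(Y_1)\le CY_1^{3/2}$, $\Gamma(Y_i)\le CY_i$ for $i=2,3$, and $L=o(K^{2.34})$. We check the other two conditions for each $i$.

For $Y_1$, the transport term vanishes except for the truncation error $v=(I-\Pi_d)\mathsf P(u\cdot\nabla u)$. By (b), $\norm u_{H^3}\le L^C$. Since $d\ge e^{\sqrt L}$, Sobolev's inequality gives $\norm{\curl v}_{L^4}\le C\kappa_d^{-1/2}\norm u_{H^3}^2\le1$. Hence
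\[
\cA_dY_1\le-12\nu\int\omega^2|\nabla\omega|^2+C(1+Y_1^{3/4})\le C-cY_1 .
\]
The last step uses $\int\omega^4\le C\int\omega^2|\nabla\omega|^2$ for mean-zero $\omega$. If this inequality failed, Rellich's theorem would give a sequence for which $\omega|\omega|$ tends in $L^2$ to a nonzero constant. Then $\omega$ would tend in $L^4$ to a nonzero constant, which is impossible.

For $Y_2$, the nonlinear term is at most $C\norm{\nabla u}_{L^4}\norm{\nabla\omega}_{L^{8/3}}^2$. We use
\[
\norm{\nabla u}_{L^4}\le C\norm\omega_{L^4},\qquad\norm{\nabla\omega}_{L^{8/3}}^2\le C\norm{\nabla\omega}^{3/2}\norm{\Delta\omega}^{1/2},\qquad Y_2\le\norm\omega\norm{\Delta\omega}.
\]
These bound it by $C\norm\omega_{L^4}^{7/4}\norm{\Delta\omega}^{5/4}\le\nu\norm{\Delta\omega}^2+C\norm\omega_{L^4}^{14/3}$. The force and the noise contribute at most $C(1+\sqrt{Y_2})$. By \eqref{eq:sizes},
\[
\cA_dY_2\le-\nu\norm{\Delta\omega}^2+CK^{5.46}\le-cK^{-2.34}Y_2^2+CK^{5.46}.
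\]
Where $Y_2\ge B_2$, this is at most $-cK^{5.5}$.

For $Y_3$, let $\omega^*$ have Fourier coefficients $\Psi(|\mathbf k|)\widehat\omega_{\mathbf k}$, and put $Z=\norm{\nabla\omega^*}^2$. We subtract $\int(u\cdot\nabla\omega^*)\omega^*=0$ from the nonlinear term, which is then at most
\[
2\sum_{\mathbf k,\mathbf l}\big|\Psi(|\mathbf k+\mathbf l|)-\Psi(|\mathbf k|)\big|\frac{|\mathbf k|}{|\mathbf l|}\,|\widehat\omega_{\mathbf l}|\,|\widehat\omega_{\mathbf k}|\,|\widehat{\omega^*}_{\mathbf k+\mathbf l}| .
\]
The symbol satisfies
\[
\big|\Psi(|\mathbf k+\mathbf l|)-\Psi(|\mathbf k|)\big|\frac{|\mathbf k|}{|\mathbf l|}
\le C\Big(1+\frac{|\mathbf k|}K\Big)\Psi(|\mathbf k|)e^{\psi(|\mathbf l|)}+C\Psi(|\mathbf l|)e^{\psi(|\mathbf k|)}.
\]
For $|\mathbf l|\le|\mathbf k|/2$, the first term on the right suffices, by $\Psi'(t)\le(1.01/t+1/K)\Psi(t)$ and the subadditivity of $\psi$. For $|\mathbf l|>|\mathbf k|/2$, the left side is at most $2\Psi(|\mathbf k|+|\mathbf l|)$, and the second term suffices. By Young's convolution inequality and \eqref{eq:sizes}, the nonlinear term is at most
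\[
CK^{1.98}\big(Y_3+\sqrt{Y_3Z}/K\big)\le CK^{-0.02}(K^2Y_3+Z).
\]
The modes $|\mathbf k|\le K$ contribute at most $e^2K^{0.02}Y_2\le CK^{3.94}$ to $Y_3$, so $K^2Y_3\le Z+CK^{5.94}$. The viscous term equals $-2\nu Z$, and the force and the noise contribute at most $C(1+\sqrt{Y_3})$. Therefore
\[
\cA_dY_3\le-\nu Z+CK^{5.92}\le-\nu K^2Y_3+CK^{5.94}.
\]
Where $Y_3\ge B_3$, this is at most $-cK^{5.96}$. This proves \eqref{eq:crit}, and with it Assumption~\ref{asm:reg}.

The cost bounds follow from Theorem~\ref{thm:cost}. In case (P), take $k=\lfloor\sqrt s/10\rfloor\ge100$. Then $s\ge100k^2\ge30(3k^2+3)+400$ and $40/k\le405/\sqrt s$. \qed

\subsubsection*{Proof of Theorem~\ref{thm:marg}}
We identify $H_{d_0}$ with $\bR^{d_0}$, and let constants depend on $d_0$.

\smallskip\noindent\textbf{Fourier decay.}
Let $\zeta\in\bR^{d_0}\setminus\{0\}$ and $v=\zeta/|\zeta|$. Let $X=X^d$ start at $0$, with $d\ge e^{\sqrt L}$, and let $\tau$ be as in \eqref{eq:exit}. For $z\in\bC$ with $|z|<2$, solve
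\[
\dot\xi_t=a_d(X_t+\xi_t)-a_d(X_t)+zv,\qquad\xi_{T-1/L}=0,
\]
on $[T-1/L,T\wedge\tau]$. Since $S=o(L)$, inequality \eqref{eq:nsespring} gives $\norm{\xi_t}\le3/L$. By \eqref{eq:lowmode} and $\norm{X_t}\le L^{0.6}$, we then have
\[
\norm{\Pi_{d_0}\xi_T-zv/L}\le CL^{-1.4}\qquad\text{on }\{\tau>T\}.
\]
Define $R$ by \eqref{eq:weight}, with $\theta^j=-zv_j/q_j$ on this time interval for $j\le d_0$, and $\theta=0$ otherwise. Then $\int|\theta|^2\di t\le C/L\le1/2$. Put
\[
\chi=\E\big[e^{\im\zeta\cdot\Pi_{d_0}X_T}\big],\qquad A(z)=\E\big[e^{\im\zeta\cdot\Pi_{d_0}(X_T+\xi_T)}R_T\mathbf 1_{\tau>T}\big].
\]
As in the proof of Theorem~\ref{thm:holo}, the function $A$ is holomorphic, and $|A(z)-\chi|\le4e^{-3L}$ for real $z$. The bounds on $\xi$ give $|A(z)|\le2e^{3|\zeta|/L}$ and $|A(\im)|\le2e^{-|\zeta|/(2L)}$.

Let $\vartheta\in(0,1)$ be the harmonic measure at $\im$ of the segment $(-2,2)$ in the upper half of the disc $|z|<2$. The two-constants theorem, applied to $A-\chi$, yields
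\[
|\chi|\le2e^{-|\zeta|/(2L)}+4e^{-3\vartheta L+3|\zeta|/L}.
\]
For large $|\zeta|$, choose $L=\lceil\sqrt{2|\zeta|/\vartheta}\,\rceil$. Then $\vartheta L/4\le|\zeta|/L\le\vartheta L/2$, so $|\chi|\le6e^{-\vartheta L/8}$. Letting $d\to\infty$ and using Assumption~\ref{asm:erg} proves the stated Fourier bound.

In particular, the density $\rho$ exists and is bounded and Lipschitz. The unit ball around a point $y$ therefore has mass at least $c\rho(y)^{d_0+1}$. By \eqref{eq:tail}, there are $C_\rho,c_\rho>0$ such that
\begin{equation}\label{eq:env}
\rho(y)\le\overline\rho(y):=C_\rho\exp\Big(-c_\rho\sum_j|y_j|\Big).
\end{equation}

\smallskip\noindent\textbf{Part (i).}
Let $I_L$ be the centred period cube of the functions $e^{\im\zeta\cdot y}$, $\zeta\in L^{-2}\mathbb Z^{d_0}$. Its side is of order $L^2$. Define
\[
\rho_L(y)=\frac{\mathbf 1_{I_L}(y)}{\operatorname{vol}I_L}\sum_{\zeta\in L^{-2}\mathbb Z^{d_0},\ |\zeta|\le L^3}\widehat\pi_L\big(e^{\im\zeta\cdot\Pi_{d_0}x}\big)\,e^{-\im\zeta\cdot y}.
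\]
We compare this sum with the Fourier series of the periodization of $\rho$. By \eqref{eq:env}, periodizing $\rho$ and restricting to $I_L$ changes it by at most $Ce^{-cL^2}$ in $L^1$ and $L^\infty$. By the Fourier bound, the frequencies $|\zeta|>L^3$ contribute at most $Ce^{-cL^{3/2}}$. For each of the $\cO(L^{5d_0})$ remaining frequencies, the payoff $e^{-1}e^{\im\zeta\cdot\Pi_{d_0}x}$ belongs to $\cH(L^{-3})$. Theorem~\ref{thm:cost} thus gives an integer $L_0$ such that
\[
\norm{\rho_L-\rho}_{L^1}+\norm{\rho_L-\rho}_{L^\infty}\le\epsilon_L:=L^{5d_0+1}e^{-L}\qquad(L\ge L_0).
\]
Computing $\rho_L$ costs at most $L^Ce^{40L/k}$, which proves (i).

\smallskip\noindent\textbf{Part (ii).}
The sampler uses the constants $C_\rho$, $c_\rho$ and $L_0$. In one trial, draw $Y$ with density proportional to $\overline\rho$, and draw $U$ uniformly from $[0,\overline\rho(Y)]$. Compute $\rho_L(Y)$ for $L=L_0,L_0+1,\dots$ until $|U-\rho_L(Y)|>\epsilon_L$. Accept $Y$ if then $U<\rho_L(Y)$, and otherwise start a new trial. Each decision agrees with the test $U<\rho(Y)$, so this is rejection sampling from $\rho$.

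If a trial is undecided after level $L$, then $|U-\rho(Y)|\le2\epsilon_L$. This has probability at most
\[
C\int\min\big(4\epsilon_L,\overline\rho(y)\big)\di y\le L^Ce^{-L}.
\]
The work up to level $L$ is at most $L^Ce^{40L/k}$. Hence a trial ends almost surely, and its cost has finite moments of all orders below $k/40$. The event that the $i$-th trial is needed is independent of the cost of that trial, and its probability decays geometrically in $i$. By Minkowski's inequality, the total cost has the same finite moments. \qed

\subsubsection*{Proof of Theorem~\ref{thm:rd}}
Let $m$ count the indices with $\nu\kappa_j^2\le2\lambda+4$, and put $S=\lambda+2$. Then
\begin{equation}\label{eq:rdspring}
-\frac\nu2\norm{z'}^2+(\lambda+1)\norm z^2\le S\norm{\Pi_mz}^2-\norm z^2 .
\end{equation}
The drift is one-sided Lipschitz and coercive, so well-posedness, the Feller property and Galerkin convergence are classical \cite{LR}.

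For geometric ergodicity we use \cite[Theorem~2.6]{BKS}. That theorem requires a Lyapunov function with a linear drift condition, which here is $\norm u^2$. It also suffices to construct, for all initial points $x,y$, a process $Y$ with two properties. First, $\norm{X_t-Y_t}\le e^{-t}\norm{x-y}$, where $X$ is the solution from $x$. Second, the total variation distance between the laws of $Y_t$ and of the solution from $y$ is at most $C\norm{x-y}$, and is bounded away from one uniformly in $t$ for $x,y$ in a bounded set. Let $Y$ solve the equation from $y$ with the added spring $S\Pi_m(X-Y)$. The first property follows from \eqref{eq:rdspring}. The second follows from Girsanov's theorem, since the shift satisfies $\int_0^\infty|\theta_t|^2\di t\le C\norm{x-y}^2$ almost surely. This gives Assumption~\ref{asm:erg}.

For Assumption~\ref{asm:reg}, fix an integer $s\ge3\sigma+24$. Put $w_j=(1+\kappa_j)^s$, $r=L^{-3}$ and $n=\lceil L^{0.9}\rceil$. Let $G_1=Y_1/B_1$ and $G_2=G_3=Y_2/B_2$, where
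\[
Y_1=\norm{u'}^2+\frac{\lambda+1}\nu\norm u^2,\qquad Y_2=\norm u_*^2,\qquad B_1=L^{1.1},\qquad B_2=L^{1.2s}.
\]
On $D_{10}$ we have $\norm u^2+\norm u_{L^\infty}^2\le CL^{1.1}$. The two conditions on $F$ give $\cA_dY_1\le C-cY_1$. Moser's inequality $\norm{F(u)}_*\le C(1+\norm u_{L^\infty}^2)(1+\norm u_*)$ gives
\[
\cA_dY_2\le\sum_j(CL^{1.1}-2\nu\kappa_j^2)w_j^2u_j^2+CL^{1.1}\le-Y_2+CL^{1.1(s+2)} .
\]
Since $1.1(s+2)<1.2s$ and $\Gamma(Y_i)\le CY_i$, criterion \eqref{eq:crit} holds, and (a) follows.

For $j>n$ we have $|u_j|\le C(L^{0.6}/j)^s\le Cj^{-s/3}\le b_j/2$. Also $n\log(1/r)=o(L)$, so (b) holds.

For (c), expand $F(u+z)-F(u)$ in powers of $z$. As $DF(u)$ is real, the linear term contributes at most $\lambda\norm z^2$ for complex $z$ as well. If $\norm z\le L^{-3}$, the remaining terms contribute at most
\[
CL\norm z_{L^\infty}\norm z^2+C\norm z_{L^\infty}^2\norm z^2\le CL^{-2}\big(\norm z^2+\norm{z'}^2\big).
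\]
The spring inequality now follows from \eqref{eq:rdspring}. The bound $Sr\le q_j$ holds for $j\le m$ because $m$ and $S$ are fixed.

Finally, (d) follows from the algebra property of $H^s(\mathbb T)$, the bound on $\norm u_{L^\infty}$, the decay of $q_j$, and $\kappa_d\le Cd$. \qed

\end{document}
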